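# An Exponentially Convergent Lifted Lasserre Hierarchy for Piecewise Polynomials over Archimedean Sets, with Application to Wasserstein Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dizon, Huang, Chuong, Li and Jeyakumar certify the positivity of piecewise polynomials by sums of squares in one additional variable. This paper shows that the additional variable permits exponential convergence. We supplement the usual monomials with $O(r)$ of its powers, with exponents up to $2^r$. Over any fixed Archimedean basic semi-algebraic set, the resulting semi-definite program (SDP) has size polynomial in $r$ and bounds the minimum of a piecewise polynomial with error $2^{-\Omega(r)}$. No convexity, constraint qualification or second-order condition is needed, and the rate is optimal in the worst case up to the constant in the exponent. If products of constraints are allowed, $O(r)$ blocks of a fixed order give error $O(r2^{-r})$. In contrast, unlifted certificates with polynomial weights can require $\Omega(\eta^{-1/2})$ monomials for accuracy $\eta$. For the minimum expected loss over a quadratic Wasserstein ball of radius $\varepsilon$, a search over one scalar reaches accuracy $\eta$ with $O(\log(1/(\varepsilon\eta)))$ such SDPs. The constants are not explicit, and the results concern SDP size rather than running time.

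## 1 Introduction

We study the problem
$$
\min_{\mathbb Q\in\mathbb B_\varepsilon(\widehat{\mathbb P})}\mathbb E^{\mathbb Q}[g(\xi)],\qquad g(\xi)=\min_{k=1,\dots,K}\ \max_{j=1,\dots,J}g_j^{(k)}(\xi).\tag{EP}
$$
The pieces $g_j^{(k)}$ are polynomials, and the distributions are supported on a compact set $\Xi=\{\xi\in\mathbb R^m:h_\ell(\xi)\ge0,\ \ell=1,\dots,L\}$. The set $\mathbb B_\varepsilon(\widehat{\mathbb P})$ is the quadratic Wasserstein ball around the empirical distribution of $\widehat\xi_1,\dots,\widehat\xi_N\in\Xi$.

**Motivation.** Dizon, Huang, Chuong, Li and Jeyakumar [1] replace each inner maximum by a variable $t$ subject to $t\ge g_j^{(k)}(\xi)$. They obtain a lifted Positivstellensatz and an asymptotically convergent hierarchy of SDPs for (EP). They identify the growth of these SDPs as a limitation, and they propose bounded-degree hierarchies as a direction for research. In [1] the variable $t$ serves to make the problem polynomial. We ask how much it can reduce the size of a certificate.

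**Approach and methodology.** The Krivine–Stengle Positivstellensatz provides certificates whose degree does not depend on the accuracy. These certificates have a denominator, and they use products of constraints. We remove the products with a rational approximation of logarithmic degree. We then remove the denominator with one very high power of the lifting variable. The inequalities needed for that power have short proofs by repeated squaring, and their exponents do not depend on the unknown optimal value. One SDP can therefore optimize over all the resulting certificates.

**Rates for the Lasserre hierarchy.** The error of Lasserre's hierarchy [2] can decay polynomially in the level [3]. Blomenhofer et al. [4] recently announced the optimal worst-case rates, with proofs formalized in Lean. These are $\Theta((\log r)^4/r^2)$ under the Archimedean condition and $\Theta(r^{-4})$ under an additional linear independence constraint qualification; see also [5]. The lower bounds carry over to lifted certificates of total degree $2r$, by taking $J=1$ and substituting the polynomial for $t$. Finite and exponential convergence are known under local optimality conditions [6, 7].

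Hierarchies with blocks of fixed order were introduced in [8]. Epigraph lifting for min-max problems appears in [9], and an approach through polynomial weights appears in [10].

One can also bisect on the optimal value and search at each step for a Krivine–Stengle refutation of bounded degree [11, 12]. This converges geometrically. However, the trial value multiplies the unknown polynomials, so the optimization is not a convex program, and the certificates retain their products and denominators.

***Key contributions.*** Fix an Archimedean description of $\Xi$, the number $J$ and a bound on the degrees of the pieces.

- We construct a lifted SDP of size polynomial in $r$ that bounds the minimum of every piecewise polynomial with error $2^{-\Omega(r)}$. Its certificates have neither products nor denominators. With products, $O(r)$ blocks of a sufficiently large fixed order give error $O(r2^{-r})$ (Theorem 3.6). Ordinary polynomial optimization is the case $J=K=1$.
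- We determine the strength of the lift. At a fixed degree in $\xi$, the best lifted bound equals the best bound obtained by refutation, and our sparse exponents attain it in the limit (Theorem 3.3, which assumes an explicit ball constraint).
- We solve (EP) with exponentially small error using $O(r)$ SDPs and a search over one scalar. The constants are independent of $N$, $K$ and the data (Theorem 4.1).
- We prove two lower bounds for bivariate piecewise quadratics. The rate $2^{-\Omega(r)}$ is optimal up to the constant in the exponent (Theorem 5.1). Unlifted polynomial weights can require $\Omega(\eta^{-1/2})$ monomials for accuracy $\eta$, whatever their degree (Theorem 5.2).

***Originality.*** To our knowledge, an unconditional exponential rate at polynomial size has not been obtained before for a Putinar-type hierarchy. Several ingredients are classical. Berr and Wörmann [13] use boundedness to remove Krivine–Stengle denominators. Our binomial identities are instances of sum-of-squares proofs of the arithmetic–geometric mean inequality [14], and they correspond to the squaring towers of [15]. Geometrically spaced scales in rational approximation go back to Newman [16]. Powers of the objective are used for upper bounds in [17]. Since [4] contains no written proofs, we cannot say how far its arguments overlap with ours.

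***Organization.*** Section 2 collects the results we use. Section 3 develops the certificates, and Section 4 applies them to (EP). Section 5 proves the lower bounds and discusses limitations. Section 6 lists open questions.

## 2 Preliminaries

Write $[a{:}b]=\{a,\dots,b\}$. For a polynomial $f$, let $\|f\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative, and it bounds $|f|$ on the unit ball. Let $\Sigma^2_{2D}$ denote the sums of squares (SOS) of degree at most $2D$.

For a list $\mathbf f=(f_1,\dots,f_\nu)$, put
$$
Q_D(\mathbf f)=\Big\{\sigma_0+\sum_{i=1}^\nu\sigma_if_i:\ \sigma_0,\dots,\sigma_\nu\in\Sigma^2_{2D}\Big\},\qquad Q(\mathbf f)=\bigcup_DQ_D(\mathbf f).
$$
Set $f_I=\prod_{i\in I}f_i$, with $f_\emptyset=1$, and let $\mathbf f^\times$ be the list of all $f_I$ with $I\neq\emptyset$. A representation of $-1$ in $Q(\mathbf f)$ or $Q(\mathbf f^\times)$ is a *refutation* of the system $\mathbf f\ge0$.

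### 2.1 Wasserstein Ambiguity

The ball $\mathbb B_\varepsilon(\widehat{\mathbb P})$ consists of the probability measures on $\Xi$ that can be coupled with $\widehat{\mathbb P}$ at mean squared Euclidean distance at most $\varepsilon^2$. Define $\varphi_i(\xi)=\|\xi-\widehat\xi_i\|_2^2$ and
$$
\Phi(\lambda)=-\lambda\varepsilon^2+\frac1N\sum_{i=1}^N\min_{\xi\in\Xi}\big(g(\xi)+\lambda\varphi_i(\xi)\big).
$$

**Lemma 2.1 (Duality [18]; see also [1]).** *If $\Xi$ is compact, $g$ is continuous and $\varepsilon>0$, then $\min(\mathrm{EP})=\max_{\lambda\ge0}\Phi(\lambda)$.*

### 2.2 Polynomials Positive on Semi-algebraic Sets

**Assumption 2.2 (Normalized Archimedean condition).** The set $\Xi$ is nonempty, and the list $\mathbf h=(h_1,\dots,h_L)$ has $h_1=1-\|\xi\|_2^2$.

This assumption is in force throughout. Under the usual Archimedean condition, rescaling $\xi$ gives $1-\|\xi\|_2^2\in Q(\mathbf h)$. Substituting one fixed representation of this polynomial raises the parameter $D$ below by a constant. Thus the rates in Theorems 3.6 and 4.1 also hold without adding a ball constraint.

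**Proposition 2.3 (Classical representations).**

1. *(Putinar [19]) Suppose $R-\|x\|_2^2\in Q(\mathbf f)$ for some $R$. Then every polynomial positive on $\{\mathbf f\ge0\}$ belongs to $Q(\mathbf f)$.*
2. *(Krivine–Stengle [20, Corollary 4.4.3]) If $p$ vanishes on $\{\mathbf f\ge0\}$, then $-p^{2\mu}\in Q(\mathbf f^\times)$ for some $\mu\in\mathbb N$.*
3. *(Finiteness [20, Theorem 2.7.2]) Every closed semi-algebraic set is a finite union of sets of the form $\{\mathbf f\ge0\}$.*
4. *(Markov–Lukács [21, Section 1.21]) A univariate polynomial of degree at most $2k+1$ that is nonnegative on $[a,b]$, where $a<b$, equals $(x-a)s_1+(b-x)s_2$ with $s_1,s_2\in\Sigma^2_{2k}$.*

Part 1 applies to a box described by its linear inequalities, because
$$
(b-a)(x-a)(b-x)=(x-a)^2(b-x)+(b-x)^2(x-a).
$$

**Lemma 2.4 (Coefficient bound).** *If $f\in\mathbb R[\xi]$ has degree at most $2D$, then $\|f\|\pm f\in Q_D(h_1)$. The multipliers can be chosen with norm at most $C_{m,D}\|f\|$.*

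*Proof.* For a monomial $u$,
$$
1-\xi_i^2u^2=(1-u^2)+u^2h_1+u^2\sum_{l\ne i}\xi_l^2 .
$$
By induction, $1-u^2\in Q_D(h_1)$ whenever $\deg u\le D$. For two such monomials, $2(1\pm uv)=(1-u^2)+(1-v^2)+(u\pm v)^2$. Sum these identities over the terms of $f$. ∎

## 3 Piecewise Polynomials: Exponentially Converging SDPs

A lower bound on a minimum over $k$ is a lower bound for each $k$, so we treat one maximum at a time. Let $g_1,\dots,g_J$ have degree at most $d$, and scale them so that $\|g_j\|\le1$. Put
$$
g_{\min}=\min_{\xi\in\Xi}\max_{j\in[1:J]}g_j(\xi)\in[-1,1].
$$
The lifted constraints of [1] are
$$
\widetilde{\mathbf g}=(h_1,\dots,h_L,\ t-g_1,\dots,t-g_J,\ 2-t,\ t+2).
$$
We use $z=2-t$ as the lifting coordinate, so the last two constraints are $z$ and $4-z$.

**Definition 3.1 (Lacunary certificates).** For integers $D,r\ge1$, let
$$
E_r=\big\{(0,2^j),\ (2^r-2^j,2^r):\ j\in[0{:}r]\big\}.
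$$
A *lacunary multiplier* is a sum of squares of polynomials
$$
a(\xi,z)\,z^p+b(\xi,z)\,z^q,\qquad (p,q)\in E_r,\quad \deg a,\deg b\le D .
$$
Let $\Lambda_{D,r}(\mathbf f)$ be the cone of all $\sigma_0+\sum_i\sigma_if_i$ with lacunary multipliers $\sigma_0,\sigma_1,\dots$. Define
$$
\gamma_{D,r}=\sup\{\gamma:\ t-\gamma\in\Lambda_{D,r}(\widetilde{\mathbf g})\},\qquad
\gamma^\times_{D,r}=\sup\{\gamma:\ t-\gamma\in\Lambda_{D,r}(\widetilde{\mathbf g}^\times)\}.
$$

Both quantities are optimal values of SDPs. Each multiplier is described by at most $2(r+1)$ Gram matrices of order $2\binom{m+1+D}{D}$. Coefficients are matched in the monomials in $(\xi,z)$, and only $O(r)$ clusters of powers of $z$ occur. The constraint data consist of small integers and the coefficients of the constraints.

Evaluation at $t=\max_jg_j(\xi)$ shows that both values are at most $g_{\min}$. Both are at least $-2$, since $t+2$ is a constraint.

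### 3.1 Removing Denominators by Lifting

**Lemma 3.2 (Denominator removal).** *Let $\mathbf f$ be a list in $\mathbb R[\xi,z]$, let $\zeta,B>0$, and put $n=2^{r+1}$. Suppose a polynomial $\sigma$ satisfies*
$$
\sigma z,\qquad B-\sigma z,\qquad \sigma(\zeta-z)-1\ \in\ Q_D(\mathbf f).\tag{1}
$$
*Then $\zeta B^{1/n}-z\in\Lambda_{D,r}(\mathbf f)$.*

*Proof.* Telescoping the identity $(Y-1)^2=(Y^2-1)-2(Y-1)$ gives
$$
S(X):=X^n-nX+n-1=\sum_{j=0}^r2^{r-j}\big(X^{2^j}-1\big)^2 .
$$
Reversing the coefficients gives
$$
R(X):=1-nX^{n-1}+(n-1)X^n=\sum_{j=0}^r2^{r-j}\big(X^{2^r-2^j}-X^{2^r}\big)^2 .
$$
Hence, if $X$ is a constant multiple of $z$, multiplication by any of $1$, $X^n$, $S(X)$ and $R(X)$ maps $Q_D(\mathbf f)$ into $\Lambda_{D,r}(\mathbf f)$.

Take $\beta=\zeta(n-1)/n$ and $X=z/\beta$. Then $zR(X)=z-(n-1)X^n(\zeta-z)$, so
$$
B-(n-1)X^n=(B-\sigma z)+R(X)\,\sigma z+(n-1)X^n\big(\sigma(\zeta-z)-1\big).\tag{2}
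$$
By (1), the right-hand side belongs to $\Lambda_{D,r}(\mathbf f)$. Put $\beta'=\beta\,(B/(n-1))^{1/n}$. Dividing (2) by $B$ gives $1-(z/\beta')^n\in\Lambda_{D,r}(\mathbf f)$. Adding $S(z/\beta')$ gives $n(1-z/\beta')\in\Lambda_{D,r}(\mathbf f)$. The claim follows because $0<\beta'\le\zeta B^{1/n}$. ∎

Define the refutation bound in the original variables by
$$
\gamma_D=\sup\{\gamma:\ -1\in Q_D(\mathbf h,\gamma-g_1,\dots,\gamma-g_J)\}.
$$
Its constraint is bilinear in $\gamma$ and the multipliers. The lift computes this bound through convex programs.

**Theorem 3.3 (Strength of the lift).**

1. *Let $\gamma\in[-2,1]$. Suppose $-1\in Q_D(\mathbf h,\gamma-g_1,\dots,\gamma-g_J)$, and let $\sigma$ be the sum of the multipliers of the constraints $\gamma-g_j$. Then, with $B=1+4\|\sigma\|$,*
$$
\gamma_{D,r}\ \ge\ \gamma-4\big(B^{2^{-r-1}}-1\big).\tag{3}
$$
2. *Let $2D\ge d$. If $t-\gamma\in Q(\widetilde{\mathbf g})$ with multipliers of degree at most $2D$ in $\xi$ and of any degree in $t$, then $\gamma\le\gamma_D$.*

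*In particular, $\lim_{r\to\infty}\gamma_{D,r}=\gamma_D$ whenever $2D\ge d$.*

*Proof.* For part 1, write the refutation as $-1=\chi+\sum_j\sigma_j(\gamma-g_j)$ with $\chi\in Q_D(\mathbf h)$. Put $\zeta=2-\gamma\in[1,4]$, so that $\zeta-z=t-\gamma$. Then
$$
\sigma(\zeta-z)-1=\chi+\sum_j\sigma_j(t-g_j),\qquad
B-\sigma z=1+4(\|\sigma\|-\sigma)+\sigma(4-z).
$$
Since $\sigma\in\Sigma^2_{2D}$, Lemma 2.4 shows that (1) holds for $\mathbf f=\widetilde{\mathbf g}$. Lemma 3.2 now gives (3).

For part 2, Lemma 2.4 gives $1+g_1\in Q_D(\mathbf h)$. Adding $\gamma'-g_1$ for any $\gamma'<-1$ produces a negative constant, so $\gamma_D\ge-1$. We may therefore assume $\gamma>-2$, and we know that $\gamma\le g_{\min}\le1$. Substitute any constant $t=\gamma'\in[-2,\gamma)$ in the certificate. This places the negative number $\gamma'-\gamma$ in $Q_D(\mathbf h,\gamma'-g_1,\dots,\gamma'-g_J)$. Thus $\gamma'\le\gamma_D$, and we let $\gamma'$ increase to $\gamma$.

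Finally, $-1\le\gamma_D\le g_{\min}\le1$. Part 1 applies to values of $\gamma$ arbitrarily close to $\gamma_D$, and part 2 gives $\gamma_{D,r}\le\gamma_D$. ∎

### 3.2 Refutations of Logarithmic Degree

It remains to find refutations of small degree whose coefficients can be bounded. We first allow products of constraints.

**Lemma 3.4 (Uniform refutation).** *Let $\Theta$ be a compact semi-algebraic set, and let $f_1,\dots,f_\nu$ be polynomials in $(\theta,\eta,x)$. Suppose that for every $\theta\in\Theta$ and $\eta\in(0,1]$, the system $\mathbf f(\theta,\eta,x)\ge0$ has no solution $x$. Then there is $\mu\in\mathbb N$ such that, for every such $(\theta,\eta)$,*
$$
-\eta^{2\mu}=\sum_{I\subseteq[1:\nu]}s_I(x)f_I(\theta,\eta,x)\qquad\text{with } s_I\in\Sigma^2_{2\mu},\ \|s_I\|\le\mu .
$$

*Proof.* By Proposition 2.3(3), $\Theta\times[0,1]$ is a finite union of sets $\{\mathbf b(\theta,\eta)\ge0\}$. For each of them, $\eta$ vanishes on $\{\mathbf b\ge0,\ \mathbf f\ge0\}$. Proposition 2.3(2) gives a representation of some $-\eta^{2\mu'}$ in $Q((\mathbf b,\mathbf f)^\times)$.

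Specialize $(\theta,\eta)$ to a point with $\mathbf b\ge0$. The entries of $\mathbf b$ become nonnegative constants and can be absorbed into the multipliers. The degrees are bounded because there are finitely many identities. The coefficients are bounded by compactness. Take $\mu$ larger than these bounds and all the $\mu'$, and multiply by $\eta^{2(\mu-\mu')}\le1$. ∎

The next result removes the products at a cost logarithmic in the size of the coefficients.

**Theorem 3.5 (Elimination of products).** *Let $f_1,\dots,f_\nu\in\mathbb R[\xi]$ have degree at most $d'$ and norm at most $1/2$, with $f_1=h_1/(2m+2)$. Let $A\ge1$, and suppose*
$$
-1=\sum_Is_If_I,\qquad s_I\in\Sigma^2_{2\mu},\quad\|s_I\|\le2^A .
$$
*Then $-1=\sigma_0+\sum_i\sigma_if_i$, with SOS multipliers of degree at most $CA$ and norm at most $2^{CA^2}$. The constant $C$ depends only on $m,d',\nu,\mu$.*

*Proof.* *We write each slightly relaxed constraint as a ratio of sums of squares times a quantity in a fixed positive interval. Products of such quantities have fixed Putinar certificates.*

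Put $M=\lceil A\rceil+2\nu$, $\kappa=2^{-M}$ and $\bar f_i=f_i+\kappa$. Thus $\kappa\le1/8$ and $\|\bar f_i\|\le1$.

Call a polynomial *tame* if it has degree $O(M)$ and norm $2^{O(M)}$. Call it *derived* if it has a representation in $Q(\mathbf f)$ with tame multipliers. A sum of boundedly many derived polynomials is derived. So is the product of a derived polynomial and a tame SOS. Substituting $\bar f_i$ into a tame univariate polynomial gives a tame polynomial.

*Step 1: Relaxing the constraints.* Telescoping gives $\|\bar f_I-f_I\|\le\nu\kappa$. Hence
$$
\Big\|\sum_Is_I(\bar f_I-f_I)\Big\|\le2^{\nu+A}\nu\kappa\le\tfrac12 .
$$
By Lemma 2.4, the polynomial
$$
F:=-\tfrac12-\sum_Is_I\bar f_I=\tfrac12-\sum_Is_I(\bar f_I-f_I)\tag{4}
$$
is derived. The same lemma shows that each $1-\bar f_i$ is derived.

*Step 2: A rational normalization.* Define
$$
P(x)=\prod_{l=0}^M(x^2+4^{-l}),\qquad W(x)=P(x)\sum_{l=0}^M\frac{2^{-l}}{x^2+4^{-l}} .
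$$
These are tame polynomials in $x^2$ with nonnegative coefficients, and $W(0)\ge P(0)=2^{-M(M+1)}$. We claim that
$$
\frac25\le\frac{xW(x)}{P(x)}=\sum_{l=0}^M\frac{2^lx}{1+(2^lx)^2}\le4\qquad\text{for }x\in[\kappa,1].\tag{5}
$$
Some $2^lx$ lies in $[1,2]$, which gives the lower bound. Each term is at most $\min\{2^lx,(2^lx)^{-1}\}$, so two geometric series give the upper bound.

By (5) and Proposition 2.3(4), each of $xW-\frac25P$ and $4P-xW$ has the form $(x-\kappa)s_1+(1-x)s_2$, with SOS $s_1,s_2$ of degree $O(M)$. On $[1/2,3/4]$ both linear factors are at least $1/4$, so $s_1$ and $s_2$ are at most $2^{O(M)}$ there. Lagrange interpolation at equally spaced points of this interval shows that they are tame.

Substitute $x=\bar f_i$, and write $P_i=P(\bar f_i)$ and $W_i=W(\bar f_i)$. Since $\bar f_i-\kappa=f_i$, the polynomials
$$
\bar f_iW_i-\tfrac25P_i\qquad\text{and}\qquad4P_i-\bar f_iW_i\tag{6}
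$$
are derived.

*Step 3: Deriving the products.* Each monomial $u_I$ is positive on $[2/5,4]^\nu$. Proposition 2.3(1) gives identities
$$
u_I=\varrho_{I,0}+\sum_{i=1}^\nu\Big(\varrho_{I,i}\big(u_i-\tfrac25\big)+\varrho'_{I,i}(4-u_i)\Big)
$$
with multipliers in $\Sigma^2_{2e}(u)$. These identities and the integer $e$ depend only on $\nu$.

Substitute $u_i=\bar f_iW_i/P_i$ and multiply by $\Pi^{2e+2}$, where $\Pi=\prod_iP_i$. For each multiplier $\varrho$, the polynomial $\Pi^{2e}\varrho(u)$ is a tame SOS. The polynomials $\Pi^2(u_i-\frac25)$ and $\Pi^2(4-u_i)$ are those in (6), multiplied by the tame SOS $\Pi^2/P_i$. Thus $\Pi^{2e+2}u_I$ is derived.

Multiply once more, by the tame SOS $\prod_{i\in I}P_i\prod_{i\notin I}W_i$. It follows that $\Delta\bar f_I$ is derived for every $I$, where
$$
\Delta=\Pi^{2e+2}\prod_{i=1}^\nu W_i .
$$

*Step 4: Conclusion.* The polynomial $\Delta$ has nonnegative coefficients as a polynomial in $\bar f_1^2,\dots,\bar f_\nu^2$. Its constant term in these variables is some $\Delta_0\ge2^{-O(M^2)}$. Hence $\Delta$ and $\Delta-\Delta_0$ are tame SOS. By (4),
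$$
-\tfrac12\Delta_0=\Delta F+\sum_Is_I\,\Delta\bar f_I+\tfrac12(\Delta-\Delta_0)
$$
is derived. Dividing by $\Delta_0/2$ completes the proof. ∎

### 3.3 Converging Hierarchy of SDPs

**Theorem 3.6 (Exponential convergence).** *Under Assumption 2.2, there are positive constants $c,C$ and an integer $D_0$, depending only on $\mathbf h,J,d$, with the following property. For all $g_1,\dots,g_J$ of degree at most $d$ and norm at most $1$, and all $D,r\ge1$,*
$$
0\le g_{\min}-\gamma_{D,r}\le C\big(2^{-cD}+r^22^{-r}\big),\tag{7}
$$
$$
0\le g_{\min}-\gamma^\times_{D_0,r}\le Cr2^{-r}.\tag{8}
$$

For $D=r$, the SDP in (7) has $O(r)$ blocks of order $O(r^{m+1})$ and error $2^{-\Omega(r)}$. The SDP in (8) has $O(r)$ blocks of fixed order and $O(r)$ linear equations.

*Proof.* Let $\Theta$ consist of the tuples $(g_1,\dots,g_J,\bar\gamma)$ such that $\deg g_j\le d$, $\|g_j\|\le1$, and
$$
-1\le\bar\gamma\le\max_jg_j(\xi)\qquad\text{for all }\xi\in\Xi .
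$$
This set is compact, and it is semi-algebraic by the Tarski–Seidenberg theorem. We apply Lemma 3.4 on $\Theta$ and then take $\bar\gamma=g_{\min}$. Write $\gamma=\bar\gamma-\eta$, which lies in $[-2,1]$ for $\eta\in(0,1]$.

*Proof of (7).* The system $\mathbf h\ge0$, $\gamma-g_j\ge0$ for $j\in[1{:}J]$, has no solution. Take $\eta=2^{-s}$ with $s\ge1$. Lemma 3.4 gives a refutation with products, whose multipliers have bounded degree and norm $2^{O(s)}$.

Scale the constraints by fixed positive constants and apply Theorem 3.5. We obtain
$$
-1\in Q_D(\mathbf h,\gamma-g_1,\dots,\gamma-g_J)\qquad\text{whenever }D\ge C_1s,
$$
with multipliers of norm $2^{O(s^2)}$.

Choose $s=\min\{D/C_1,r\}$. If $s<1$, then (7) holds with $c=1/C_1$ and $C\ge6$, because the error never exceeds $3$. Otherwise (3) applies with $\ln B=O(r^2)$. Since $r^22^{-r}$ is bounded, it gives
$$
g_{\min}-\gamma_{D,r}\le2^{-s}+O(r^22^{-r}).
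$$

*Proof of (8).* The system $\widetilde{\mathbf g}\ge0$, $\gamma-t\ge0$ has no solution in $(\xi,z)$. Lemma 3.4 gives
$$
-\eta^{2\mu}=\chi_0+\chi_1(\gamma-t),\qquad\chi_0,\chi_1\in Q_\mu(\widetilde{\mathbf g}^\times),
$$
where $\chi_1$ has bounded degree and norm. Put $\sigma=\eta^{-2\mu}\chi_1$ and $\zeta=2-\gamma$. Then $\sigma(\zeta-z)-1\in Q_\mu(\widetilde{\mathbf g}^\times)$. Since $z$ is one of the constraints, we also have $\sigma z\in Q_{\mu+1}(\widetilde{\mathbf g}^\times)$.

The polynomial $\sigma z$ has norm $O(\eta^{-2\mu})$, and its monomials belong to a fixed finite set. For each such monomial $u$, Proposition 2.3(1) gives a constant $C_u$ with $C_u\pm u\in Q(h_1,z,4-z)$. Summing these representations shows that (1) holds for a fixed $D=D_0$ and some $B\ge1$ with $B=O(\eta^{-2\mu})$.

Take $\eta=2^{-r}$. Lemma 3.2 bounds the error by $\eta+4(B^{2^{-r-1}}-1)=O(r2^{-r})$. ∎

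**Remark 3.7 (Small values of $D$).** Theorem 3.3 applies as soon as the instance has a refutation, which may happen at a small degree. For example, let $\mathbf h=(1-\xi^2,\xi^3)$, $J=1$ and $g_1=\xi$. Comparing values and derivatives at $0$ shows that $\xi\notin Q(\mathbf h)$. Nevertheless,
$$
-\eta^3=\xi^3+(\xi^2-\eta\xi+\eta^2)(-\eta-\xi).
$$
Taking $\eta=2^{-r}$ in (3) gives error $O(r2^{-r})$ with $D=1$ and no products.

## 4 Expectation Problems over Wasserstein Balls

Return to (EP). Assume that all pieces have degree at most $d$, where $d\ge2$, and norm at most $1$. Since $\Xi$ has diameter at most $2$, it suffices to consider $0<\varepsilon\le2$.

For $\lambda\ge0$, put $w_\lambda=1+4m\lambda$. We have $\|\varphi_i\|\le m+2\sqrt m+1\le4m$. Hence the polynomials $(g_j^{(k)}+\lambda\varphi_i)/w_\lambda$, $j\in[1{:}J]$, have norm at most $1$. Let $\widetilde{\mathbf g}_{i,k,\lambda}$ be their lifted list, and consider the SDP
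$$
\begin{aligned}
\Phi_r(\lambda)=\sup_{\alpha\in\mathbb R^N}\quad&-\lambda\varepsilon^2+\frac1N\sum_{i=1}^N\alpha_i\\
\text{s.t.}\quad&t-\alpha_i/w_\lambda\in\Lambda_{r,r}(\widetilde{\mathbf g}_{i,k,\lambda}),\qquad i\in[1{:}N],\ k\in[1{:}K].
\end{aligned}\tag{LD$_r$}
$$
It has $O(NKr)$ blocks of order $O(r^{m+1})$, and it separates over the samples.

Choose $\lambda$ by ternary search, starting from $[0,2/\varepsilon^2]$. At each step, evaluate $\Phi_r$ at the two trisection points, and discard the outer third next to the point with the smaller value. Ties may be broken arbitrarily. Let $v_r$ be the largest value found in $2r$ steps.

**Theorem 4.1 (Exponential convergence for the expectation problem).** *Under Assumption 2.2 and the normalization above, there are $c,C>0$, depending only on $\mathbf h,J,d$, such that*
$$
0\le\Phi(\lambda)-\Phi_r(\lambda)\le C(1+\lambda)2^{-cr},\qquad
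0\le\min(\mathrm{EP})-v_r\le C\varepsilon^{-2}2^{-cr}
$$
*for all $r\ge1$ and $\lambda\ge0$. If the cones $\Lambda_{D_0,r}(\widetilde{\mathbf g}^\times_{i,k,\lambda})$ are used instead, all blocks have fixed order, and both bounds hold with $r2^{-r}$ in place of $2^{-cr}$.*

*Proof.* Apply Theorem 3.6 to each pair $(i,k)$ and multiply by $w_\lambda$. Taking the minimum over $k$ and the average over $i$ gives the first bound.

The function $\Phi$ is concave and $4$-Lipschitz, because $0\le\varphi_i\le4$ on $\Xi$ and $\varepsilon^2\le4$. Evaluation at the samples gives $\Phi(\lambda)\le1-\lambda\varepsilon^2$, while $\Phi(0)\ge-1$. So $\Phi$ has a maximizer $\lambda^\star\in[0,2/\varepsilon^2]$, and $\Phi(\lambda^\star)=\min(\mathrm{EP})$ by Lemma 2.1. On this interval, $0\le\Phi-\Phi_r\le E$ for some $E=O(\varepsilon^{-2}2^{-cr})$.

Suppose that $\lambda^\star$ is discarded at a step with trisection points $a<b$. By symmetry, assume that it lies in the left third, so that $\Phi_r(a)\le\Phi_r(b)$. Then $\Phi(a)-\Phi(b)\le E$, and concavity gives
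$$
\Phi(\lambda^\star)\le\Phi(a)+\frac{a-\lambda^\star}{b-a}\big(\Phi(a)-\Phi(b)\big)\le\Phi(a)+E\le v_r+2E .
$$

Otherwise $\lambda^\star$ lies in the final interval. That interval contains an evaluated point and has length at most $2\varepsilon^{-2}2^{-r}$. Hence $\Phi(\lambda^\star)\le v_r+E+8\varepsilon^{-2}2^{-r}$. In both cases $v_r\le\Phi(\lambda^\star)$. The argument with products is the same, using (8). ∎

Accuracy $\eta$ is therefore reached at level $r=O(\log(1/(\varepsilon\eta)))$ as $\eta\to0$, using $4r$ SDPs.

## 5 Lower Bounds

In this section $\Xi$ is the unit disk in $\mathbb R^2$, described by $h_1$ alone.

### 5.1 Optimality of the Exponential Rate

**Theorem 5.1 (Logarithmic degree is necessary).** *Let $g=\max\{-\xi_1,-\xi_2,\xi_1\xi_2\}$, so that $g_{\min}=0$. There is an absolute constant $C$ such that $\gamma_D\le-2^{-CD}$ for all $D\ge1$. Moreover, for $N=1$, $\widehat\xi_1=0$ and $\varepsilon=1$, the product-free program (LD$_r$) satisfies*
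$$
\sup_{\lambda\ge0}\Phi_r(\lambda)\le\min(\mathrm{EP})-2^{-Cr}.
$$

By Theorem 3.3(2), no choice of powers of $t$ can improve the first bound.

*Proof.* Write $\xi=(x,y)$. Suppose that $\kappa>0$ and $\sigma_1,\sigma_2,\sigma_3\in\Sigma^2_{2D}$ satisfy
$$
\sigma_1(\kappa-x)+\sigma_2(\kappa-y)+\sigma_3(\kappa+xy)>0\quad\text{on }\Xi.\tag{9}
$$
We show that $\kappa\ge2^{-O(D)}$. We may assume $\kappa<1/8$.

Let $I=[\sqrt{2\kappa},1/2]$, and let $T=\frac12\ln(1/(8\kappa))$ be the length of $\ln I$. For $x,y\in I$, each of $x$, $y$ and $xy$ is at least $2\kappa$. Evaluating (9) at $(x,y)$ and $(-x,y)$ gives
$$
\sigma_1(x,y)<3y\,\sigma_3(x,y),\qquad3\sigma_1(-x,y)>y\,\sigma_3(-x,y).
$$
So neither $\sigma_1$ nor $\sigma_3$ is the zero polynomial. The function $\psi=\ln(\sigma_1/(y\sigma_3))$ satisfies, almost everywhere on $I^2$,
$$
|\psi(x,y)|\le\ln3+|\psi(x,y)-\psi(-x,y)|.\tag{10}
$$

Let $p$ be a nonzero univariate polynomial of degree at most $2D$, with leading coefficient $a$ and complex roots $\omega$. Put
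$$
\ell_p(v)=\ln|a|+\sum_\omega\max\{v,\ln|\omega|\}.
$$
For $|w|<1$ we have $\big|\ln|1-w|\big|\le-\ln(1-|w|)$. Also $\int_0^\infty-\ln(1-\exp(-v))\,dv=\pi^2/6$. Summing over the roots gives, for either sign,
$$
\int_{\mathbb R}\big|\ln|p(\pm\exp v)|-\ell_p(v)\big|\,dv\le2D\cdot\frac{\pi^2}3\le7D.\tag{11}
$$
If $p\ge0$ on $\mathbb R$, its roots occur in pairs of equal modulus. Then $\ell_p$ has even integer slopes and at most $D$ breakpoints.

Apply (11) to $\sigma_1$ and $\sigma_3$ in the variable $x$. Together with (10), it gives $\int_{\ln I}|\psi(\exp v,y)|\,dv\le T\ln3+28D$ for almost every $y\in I$. By Fubini's theorem, there is $x\in I$ for which $\sigma_1(x,\cdot)$ and $\sigma_3(x,\cdot)$ are nonzero and
$$
\int_{\ln I}|\psi(x,\exp v)|\,dv\le T\ln3+28D .
$$

The function $\ell(v)=\ell_{\sigma_1(x,\cdot)}(v)-\ell_{\sigma_3(x,\cdot)}(v)-v$ has odd integer slopes and at most $2D+1$ affine pieces. A piece of length $b$ contributes at least $b^2/4$ to $\int|\ell|$. The Cauchy–Schwarz inequality and (11) now give
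$$
\frac{T^2}{4(2D+1)}\le\int_{\ln I}|\ell|\le T\ln3+42D .
$$
Thus $T=O(D)$, as required.

A refutation at $\gamma=-\kappa$ implies (9), which proves the first claim. For the second, note that $\min(\mathrm{EP})=0$. Suppose $\Phi_r(\lambda)>-\eta$ with $0<\eta\le1$. Some feasible $\alpha\le0$ then has $\alpha-\lambda>-\eta$, so $\alpha>-\eta$ and $\lambda<\eta$. Substituting $t=-\eta/w_\lambda$ in its certificate gives $\sum_j\sigma_j(g_j+\lambda\varphi_1+\eta)>0$ on $\Xi$, with $\sigma_j\in\Sigma^2_{2r}$. This implies (9) with $\kappa=2\eta$ and $D=r$. ∎

### 5.2 Separation from Unlifted Certificates

For convex pieces, [1] avoids lifting by taking a convex combination of the pieces. For nonconvex pieces the natural counterpart lets the weights be polynomials, in the spirit of [10]. Sparse weights of high degree cannot reproduce Theorem 3.6.

We use the following inequality of Borwein and Erdélyi [22]. If $f(v)=a_0+\sum_{i=1}^sa_i\exp(\lambda_iv)$ has real coefficients and exponents, then
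$$
|f'(v)|\le\frac{2s-1}{\min\{v-a,b-v\}}\max_{[a,b]}|f|\qquad\text{for }a<v<b.\tag{12}
$$

**Theorem 5.2 (Exponential separation in the number of monomials).** *Put $u=\xi-(\frac12,\frac12)$, and for $j\in[1{:}3]$ let*
$$
g_j(\xi)=\cos\tfrac{2\pi j}3\,(u_1^2-u_2^2)+2\sin\tfrac{2\pi j}3\,u_1u_2-\tfrac12\|u\|_2^2 .
$$
*Then $\min_\Xi\max_jg_j=0$. Suppose polynomials $\delta_1,\delta_2,\delta_3$, each with at most $s$ monomials, satisfy*
$$
\delta_j\ge0,\qquad\sum_j\delta_j=1,\qquad\sum_j\delta_jg_j\ge-\eta\qquad\text{on }\Xi .
$$
*Then $s\ge c\eta^{-1/2}$ for an absolute constant $c>0$. On the other hand, after a fixed scaling of the pieces, accuracy $\eta\le1/2$ has a lifted certificate with $O(\log^4(1/\eta))$ monomials in $(\xi,z)$.*

*Proof.* In polar coordinates $(\rho,\vartheta)$ for $u$, we have $g_j=\rho^2(\cos(2\vartheta-2\pi j/3)-\frac12)$. Hence $\max_jg_j\ge0$, with equality at $u=0$. Also $|g_j|\le\frac32\rho^2$, and each $g_j$ has mean $-\rho^2/2$ on the circle of radius $\rho$.

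The square $[3/8,5/8]^2$ lies in $\Xi$, so $0\le\delta_j\le1$ there. Fix one coordinate and write the other as $\exp v$. By (12), the partial derivatives of $\delta_j$ are $O(s)$ on $[7/16,9/16]^2$.

For $\rho\le1/16$, the weights on the circle therefore differ from their values at its centre by $O(s\rho)$. Averaging over the circle gives
$$
-\eta\le-\tfrac12\rho^2+O(s\rho^3).
$$
Taking $\rho$ to be a small constant multiple of $1/s$ proves the lower bound.

For the upper bound, apply (7) with $D=r=O(\log(1/\eta))$. Each multiplier has $O(r)$ clusters of $O(r^3)$ monomials. ∎

### 5.3 Strengths and Limitations

The upper bounds cover degenerate minimizers, infinitely many minimizers and singular supports. They are uniform in the normalized loss and in the samples. Three limitations remain.

First, the constants come from Proposition 2.3. We have not estimated their dependence on $m$, and it may be very poor.

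Second, small size does not imply good conditioning. Identity (2) contains the coefficient $\beta^{-n}$ with $n=2^{r+1}$, so the entries of a solution can range over magnitudes doubly exponential in $r$. We make no claim about bit complexity or floating-point performance.

Third, the coefficients of the pieces multiply the matrix variables. For this reason $\lambda$ is fixed in (LD$_r$), and Theorem 4.1 uses a scalar search instead of a single SDP. Decision variables in the loss would likewise need an outer method. This feature also places our SDPs outside the scope of the lower bounds in [23, 24], where the feasible region is independent of the objective.

## 6 Conclusion and Outlook

The lifting variable of [1] can absorb the denominator of a positivity certificate, using only logarithmically many of its powers. Together with refutations of logarithmic degree, this gives exponentially convergent SDP bounds of polynomial size for piecewise polynomials over every fixed Archimedean set. The following questions remain open:

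- Is there one explicit SDP for (EP), with $\lambda$ as a variable, whose size is polynomial in $N$ and $\log(1/\eta)$?
- For which classes of losses is the refutation degree small as a function of the dimension?
- Can rescaling $z$ by the bound from the previous level make the hierarchy numerically reliable?

## References

1. N. D. V. Dizon, Q. Y. Huang, T. D. Chuong, G. Li and V. Jeyakumar. Convergent lifted Lasserre hierarchy of SDPs for minimizing expectation of piecewise polynomial loss over Wasserstein balls. arXiv:2602.20660, 2026.
2. J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM J. Optim.* 11, 2001.
3. G. Stengle. Complexity estimates for the Schmüdgen Positivstellensatz. *J. Complexity* 12, 1996.
4. A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas and J. Vera. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638, 2026.
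5. Y. Zhao and T. Gan. Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares. arXiv:2610.26976, 2026.
6. J. Nie. Optimality conditions and finite convergence of Lasserre's hierarchy. *Math. Program.* 146, 2014.
7. F. Bach and A. Rudi. Exponential convergence of sum-of-squares hierarchies for trigonometric polynomials. *SIAM J. Optim.* 33, 2023.
8. J. B. Lasserre, K.-C. Toh and S. Yang. A bounded degree SOS hierarchy for polynomial optimization. *EURO J. Comput. Optim.* 5, 2017.
9. R. Laraki and J. B. Lasserre. Semidefinite programming for min–max problems and games. *Math. Program.* 131, 2012.
10. F. Bach. Sum-of-squares relaxations for polynomial min–max problems over simple sets. *Math. Program.* 209, 2025.
11. P. A. Parrilo. Semidefinite programming relaxations for semialgebraic problems. *Math. Program.* 96, 2003.
12. H. Lombardi, D. Perrucci and M.-F. Roy. An elementary recursive bound for effective Positivstellensatz and Hilbert's 17th problem. *Mem. Amer. Math. Soc.* 263, 2020.
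13. R. Berr and T. Wörmann. Positive polynomials on compact sets. *Manuscripta Math.* 104, 2001.
14. B. Reznick. Forms derived from the arithmetic-geometric inequality. *Math. Ann.* 283, 1989.
15. A. Ben-Tal and A. Nemirovski. *Lectures on Modern Convex Optimization*. SIAM, 2001.
16. D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.* 11, 1964.
17. J. B. Lasserre. Connecting optimization with spectral analysis of tri-diagonal matrices. *Math. Program.* 190, 2021.
18. R. Gao and A. Kleywegt. Distributionally robust stochastic optimization with Wasserstein distance. *Math. Oper. Res.* 48, 2023.
19. M. Putinar. Positive polynomials on compact semi-algebraic sets. *Indiana Univ. Math. J.* 42, 1993.
20. J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
21. G. Szegő. *Orthogonal Polynomials*, 4th edition. American Mathematical Society, 1975.
22. P. Borwein and T. Erdélyi. A sharp Bernstein-type inequality for exponential sums. *J. Reine Angew. Math.* 476, 1996.
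23. J. R. Lee, P. Raghavendra and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. *STOC*, 2015.
24. C. Scheiderer. Spectrahedral shadows. *SIAM J. Appl. Algebra Geom.* 2, 2018.
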